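\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\allowdisplaybreaks[4]

\begin{document}
\title{\textbf{The sharp low-order $D$-RIP condition for signals that are sparse in an oversampled Fourier frame}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~For any tight frame $D$, the condition $\delta_{ts}<t/(4-t)$, $0<t<4/3$, is known to guarantee recovery of signals $f$ for which $D^*f$ is nearly $s$-sparse. We determine what replaces this condition for signals $f=Dx$ with $x$ nearly $s$-sparse, when $D$ is a Fourier frame of any redundancy at least two. Up to absolute constants, the threshold is $t^2/(1+t\log s)$. Below it, a sequence of convex programs recovers all such signals stably, with no separation of frequencies. Above it, two $s$-sparse signals can have the same measurements, provided the signal length is at least $s^2$. Thus no bound on $\delta_{ts}$ independent of $s$ is sufficient, and this remains true for every $t<2$ once the redundancy is large. We also prove the sharp comparison $\delta_s\le C(s/k)(s/k+\log k)\delta_k$ between $D$-RIP constants of orders $2\le k\le s$.
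\end{quote}

{\bf AMS Classification (2010)}:~~94A12, 42C15, 42A05, 41A17, 90C25

\section{Introduction}

Compressed sensing seeks a signal $f\in\C^N$ from data $b$ satisfying
$$\|b-\Phi f\|_2\le\varepsilon,$$
where $\Phi$ is a known $M\times N$ matrix. Many signals are short combinations of the columns of a redundant tight frame $D\in\C^{N\times d}$, $DD^*=I$. They belong to, or lie near, the set
$$\Sigma_s=\{Dx:\|x\|_0\le s\}.$$
The basic example is the oversampled Fourier frame, with columns
\begin{equation}\label{frame}
D_\nu=d^{-1/2}(\zeta_\nu^{\,j})_{j=0}^{N-1},\qquad \zeta_\nu=e^{2\pi i\nu/d},\qquad 0\le\nu<d.
\end{equation}
Its coherence tends to one as the redundancy $d/N$ grows. To handle such frames, Cand\`es et al. \cite{CENR} introduced the following notion.

\begin{definition}
($D$-RIP) The $D$-RIP constant $\delta_k$ of $\Phi$ is the least number such that $\big|\|\Phi f\|_2^2-\|f\|_2^2\big|\le\delta_k\|f\|_2^2$ for all $f\in\Sigma_k$.
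\end{definition}

The $l_1$-analysis method minimizes $\|D^*g\|_1$ subject to $\|b-\Phi g\|_2\le\varepsilon$. Write $x_{[s]}$ for a best $s$-term approximation of $x$. Under a suitable $D$-RIP condition the solution obeys
\begin{equation}\label{analysis}
\|\tilde f-f\|_2\le A\varepsilon+B\frac{\|D^*f-(D^*f)_{[s]}\|_1}{\sqrt s}.
\end{equation}
Sufficient conditions include $\delta_{2s}<0.08$ \cite{CENR}, $\delta_s<0.307$ \cite{LLS} and $\delta_s<1/3$ \cite{ZL15}. Huang et al. \cite{HWZW} obtained
\begin{equation}\label{old}
\delta_{ts}<\frac{t}{4-t},\qquad 0<t<\frac43,
\end{equation}
which is the sharp condition when $D=I$ \cite{CZ14,ZL18}. A notable feature of (\ref{old}) is that the order $ts$ may be far below the sparsity.

This leaves two questions. First, (\ref{analysis}) concerns $D^*f$, which need not be sparse when $f\in\Sigma_s$. How small must $\delta_{ts}$ be to recover the signals in $\Sigma_s$ themselves? Second, for $D=I$ the constants grow at most linearly with the order \cite[Lemma 4.1]{CZ13}, and this fact is applied to frames in \cite[(4.9)]{HWZW}. What is the true growth for a coherent frame?

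The closest work on recovery in $\Sigma_s$ is that of Davenport et al. \cite{DNW}. It assumes the $D$-RIP of order $4s$ and an oracle for near-optimal projections onto $\Sigma_s$. Sums of exponentials have also been treated by Hankel liftings \cite{CQXY,WCXY} and by Fourier interpolation algorithms \cite{CCSW,Zh}, under other hypotheses on the measurements. These works do not determine what a $D$-RIP of order below $2s$ implies.

In this paper we answer both questions, up to absolute constants, for the frame (\ref{frame}) with any $d\ge2N$. In the whole range of (\ref{old}), the threshold for recovery in $\Sigma_s$ is of order
$$\frac{t^2}{1+t\log s}.$$
Sufficiency is achieved by convex programming. Necessity holds for every method, when $N\ge s^2$. The growth law is $\delta_s\le C(s/k)(s/k+\log k)\delta_k$, and both terms are needed. In particular, the largest possible ratio $\delta_{2k}/\delta_k$ is of order $\log k$.

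The two terms come from two kinds of cancellation. A sum of $s$ adjacent atoms can concentrate on about $N/s^2$ samples at the ends of the interval, which gives $t^2$. It can also form a chirp whose energy is shared equally by about $\log s$ scales. We show that a sum of fewer atoms, wherever its frequencies lie, captures only as much energy as a bounded number of these scales contain.

Our starting tool is Ostrovskii's reproducing filter built from the Christoffel function \cite{Os}. Fitting a reproducing filter by convex optimization goes back to Juditsky and Nemirovski \cite{JN}; see \cite{Os} also for squaring such filters and using them on shrinking intervals. We use Maurey's empirical method \cite{Pi} as well.

Section 2 contains the technical lemmas. The main results are stated in Section 3 and proved in Section 4. Section 5 concludes.

\section{Some technical lemmas}

From now on $D$ is the frame (\ref{frame}), $N\ge2$ and $d\ge2N$. The letters $C,c$ denote positive absolute constants. Products of vectors are entrywise. The unit circle $\T$ carries normalized Lebesgue measure, so a Laurent polynomial $\phi=\sum_r\phi_rz^r$ has $\|\phi\|_2^2=\int|\phi|^2=\sum_r|\phi_r|^2$.

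Let $\E_s$ be the set of vectors
$$f(j)=\sum_{z\in Z}c_zz^j\quad(0\le j<N),\qquad Z\subset\T,\quad|Z|\le s.$$
We call $Z$ the set of nodes. Clearly $\Sigma_s\subset\E_s$. Both sets are invariant under conjugation and under the reflection $(Jf)(j)=f(N-1-j)$.

\medskip\noindent A. An annihilating polynomial\medskip

Fix $Z\subset\T$ with $|Z|=k\ge1$, and an integer $n\ge4k$. Put $v(z)=n^{-1/2}(z^j)_{j=0}^{n-1}$, and let $P$ be the orthogonal projection of $\C^n$ onto the span of $\{v(z):z\in Z\}$. As in \cite{Os}, the function $\kappa(z)=\|Pv(z)\|_2^2$ on $\T$ is a trigonometric polynomial of degree less than $n$, and
$$0\le\kappa\le1,\qquad \kappa=1\text{ on }Z,\qquad\int\kappa=\frac{\operatorname{tr}P}{n}=\frac kn.$$
By the Fej\'er--Riesz theorem, $1-\kappa=|a|^2$ for a polynomial $a$ of degree less than $n$ with $a(0)>0$ and no zeros in the open unit disc. It vanishes on $Z$. Set
$$u=\log\frac1{|a|}\ge0,\qquad\mu=\int u=\log\frac1{a(0)},\qquad E=\{\kappa>1/2\}.$$
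The set $E$ is a finite union of open arcs, and $|E|\le2k/n\le1/2$.

Call a measurable set $B\subset\T$ \emph{saturated} if each component of $E$ lies in $B$ or misses $B$. Define
$$a_B(z)=\exp\Big(-\int_B\frac{\zeta+z}{\zeta-z}\,u(\zeta)\Big)=\sum_{j\ge0}c_jz^j,\qquad
a_{B,m}(z)=\sum_{j=0}^m\Big(1-\frac j{m+1}\Big)c_jz^j.$$
Then $a=a_\T=a_Ba_{\T\setminus B}$. Both $a_B$ and its Fej\'er mean $a_{B,m}$ have modulus at most one.

\begin{lemma}\label{outer}
We have $\mu\le Ck^2/n$. If $B$ is saturated and $0\le m<n$, then
$$\max\big\{\|a_B-a_{B,m}\|_2^2,\ \|1-a_B\overline{a_{B,m}}\|_2^2\big\}\le C\sqrt{\frac n{m+1}}\int_B\kappa.$$
\end{lemma}

\noindent\textbf{Proof.}
For $\zeta\in\T$, $|w|\ge1$ and $0<r<1$,
$$|r\zeta-w|^2-r|\zeta-w|^2=(1-r)(|w|^2-r)\ge0.$$
Applying this to the zeros of $a$ gives $|a(r\zeta)|\ge r^{n/2}|a(\zeta)|$.

Let $I$ be a component of $E$, let $\zeta$ be one of its endpoints, and take $r=e^{-|I|}$. Since $|a(\zeta)|^2=1/2$, we get $u(r\zeta)\le1+n|I|$. The function $u$ is the Poisson integral of its nonnegative boundary values, and the Poisson kernel at $r\zeta$ is at least $c/|I|$ on $I$. Hence
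\begin{equation}\label{local}
\mu_I:=\int_Iu\le C|I|(1+n|I|).
\end{equation}
Outside $E$ we have $u=-\frac12\log(1-\kappa)\le\kappa$. Summation gives $\mu\le Ck^2/n$.

Now let $y=1/(m+1)$ and $r=e^{-y}$. Both squared norms in the statement are at most $2-2\operatorname{Re}\int a_B\overline{a_{B,m}}$. Since $\min\{1,x\}\le2(1-e^{-2x})$ for $x\ge0$, this quantity equals
$$2\Big(1-\sum_j|c_j|^2\Big)+2\sum_j\min\{1,jy\}|c_j|^2\le4\int\big(1-|a_B(r\zeta)|^2\big).$$
The last integrand is at most $\min\{1,2P_r*(u1_B)\}$, where $P_r$ is the Poisson kernel. We split $B$ and use the subadditivity of $\min\{1,\cdot\}$. Note that $|I|\le2\int_I\kappa$ for each component $I$.

The set $B\setminus E$ and the components with $n|I|\le1$ together contribute at most twice their $u$-mass. By (\ref{local}), this is at most $C\int_B\kappa$.

For a component with $n|I|>1$, the function $P_r*(u1_I)$ is at most $Cy\mu_I/x^2$ at distance $x$ from $I$. Its contribution is therefore at most
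$$|I|+2\int_0^\infty\min\{1,Cy\mu_I/x^2\}\,dx\le|I|+C\sqrt{y\mu_I}\le C\sqrt{yn}\,|I|,$$
where we used (\ref{local}) and $yn\ge1$. Summing over $I\subset B$ completes the proof.\qed

\medskip
For the converse theorem we need the leading constant in the bound on $\mu$.

\begin{lemma}\label{mass}
We have $\displaystyle\mu\le\frac{k^2}{2(n-k)}+C\sqrt n\,(\log n)^{3/2}$.
\end{lemma}

\noindent\textbf{Proof.}
The $m\times m$ Toeplitz determinant of the weight $|1-z|^{2k}$ equals $\prod_{j=0}^{m-1}j!(j+2k)!/((j+k)!)^2$; see \cite{BW}. Take $m=n-1-k$, and let $p$ be the monic orthogonal polynomial of degree $m$ for this weight. Its zeros $w_1,\dots,w_m$ lie in the unit disc, and its squared weighted norm is the ratio of two consecutive determinants. Thus $Q=(z-1)^kp$ satisfies
$$\|Q\|_2^2=\frac{m!(m+2k)!}{((m+k)!)^2}=\prod_{j=1}^k\Big(1+\frac k{m+j}\Big)\le e^{k^2/(n-k)}.$$

Choose $z_1,\dots,z_m$ independently and uniformly from $Z$, and put
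$$G(z)=\prod_{\zeta\in Z}(z-\zeta)\prod_{j=1}^m(z-z_jw_j).$$
For $|z|=1+1/n$,
$$\mathbb E\log|G(z)|=\frac1k\sum_{\zeta\in Z}\log|Q(z/\zeta)|\le\log(e\sqrt n\,\|Q\|_2).$$
Each term $\log|z-z_jw_j|$ lies in $[-\log n,\log3]$. By Hoeffding's inequality, $\log|G(z)|$ exceeds its mean by $\sqrt{n\log n}\,\log(3n)$ with probability at most $n^{-2}$. Choose $G$ so that this happens at none of $n$ equally spaced points of the circle $|z|=1+1/n$. Since $\deg G<n$, the discrete Parseval identity bounds $\|G\|_2$ by the largest value of $|G|$ at these points. Hence
$$\log\|G\|_2\le\frac{k^2}{2(n-k)}+C\sqrt n\,(\log n)^{3/2}.$$

As $G$ vanishes on $Z$, its conjugated coefficient vector is orthogonal to the range of $P$. Therefore $|G|^2\le n\|G\|_2^2(1-\kappa)$ on $\T$. Take logarithms and integrate. Since $G$ is monic, $\int\log|G|\ge0$, and so $\mu\le\log(\sqrt n\,\|G\|_2)$.\qed

\begin{lemma}\label{filter}
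Let $Z\subset\T$, $1\le|Z|\le s$ and $0\le m<n$. There is $\phi=\sum_{-m\le r<n}\phi_rz^r$ with $\phi=1$ on $Z$, $|\phi|\le2$ on $\T$, and
$$\|\phi\|_2^2\le C\min\Big\{\frac s{\sqrt{n(m+1)}},\ \frac{s^2}n\Big\}.$$
\end{lemma}

\noindent\textbf{Proof.}
If $n<4s$, take $\phi=1$. Otherwise apply Lemma \ref{outer}. The choice $1-a\overline{a_{\T,m}}$ gives the first bound. The choice $1-a(0)a$ has squared norm at most $2-2a(0)^2\le4\mu$, which gives the second. Take the better of the two.\qed

\medskip
The extreme cases $m=n-1$ and $m=0$ correspond to the two-sided and one-sided filters of \cite{Os}. If $f$ has nodes $Z$, then $f(j)=\sum_r\phi_rf(j+r)$ whenever all indices are in range. Take $n$ proportional to $N$ in the two extreme cases, and use reflection. This gives discrete forms of known inequalities for exponential sums (cf. \cite{Er}): for $f\in\E_s$,
\begin{equation}\label{sup}
\|f\|_\infty\le\frac{Cs}{\sqrt N}\|f\|_2,\qquad\max_{N/4\le j\le3N/4}|f(j)|\le C\sqrt{\frac sN}\,\|f\|_2.
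\end{equation}

\medskip\noindent B. A norm controlled by the $D$-RIP\medskip

We identify a function of $\tau\in[0,1]$ with the vector of its values at $\tau_j=j/(N-1)$. Define $\beta$ and $\vartheta=\vartheta(\tau)\in[0,\pi]$ by
\begin{equation}\label{angle}
\beta=\frac{\pi(N-1)}{2d}\le\frac\pi4,\qquad\cos\vartheta=\frac{\sin(\beta(1-2\tau))}{\sin\beta}.
\end{equation}
Then $\cos2\vartheta(\tau_j)$ is a trigonometric polynomial of degree one in $2\pi j/d$. Consequently,
\begin{equation}\label{span}
\operatorname{span}\{\cos2r\vartheta:0\le r<q\}\subset\Sigma_{2q-1}.
\end{equation}
The function $\sin^2\vartheta=\sin(2\beta\tau)\sin(2\beta(1-\tau))/\sin^2\beta$ is at least $2\tau(1-\tau)$, and its derivative in $\tau$ has modulus at most $4$. Put
$$F_q=\Big(\frac{\sin q\vartheta}{q\sin\vartheta}\Big)^2=\sum_{|r|<q}\frac{q-|r|}{q^2}\cos2r\vartheta\ \in\Sigma_{2q-1}.$$
The Chebyshev polynomial of degree $r$ has derivative of modulus at most $r^2$ on $[-1,1]$, so $|\frac d{d\tau}\cos2r\vartheta|\le8r^2$. Also $0\le F_q\le\min\{1,(2q^2\tau(1-\tau))^{-1}\}$. It follows that
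\begin{equation}\label{fejer}
F_q(0)=1,\qquad|F_q'|\le\tfrac43(q^2-1),\qquad\|F_q\|_2^2\le C(1+N/q^2).
\end{equation}

Now fix an order $k\ge2$. Put $K=\max\{1,k/6\}$, and let $L\ge0$ be the largest integer with $2^L\le\min\{K,\sqrt N\}$. Let $\Omega$ equal $1$ on $[0,1/3]$, equal $0$ on $[2/3,\infty)$, and be linear in between. Define
$$\chi_\ell(\tau)=\Omega(4^\ell\tau)-\Omega(4^{\ell+1}\tau)\quad(0\le\ell<L),\qquad\chi_L(\tau)=\Omega(4^L\tau).$$
Then $\sum_\ell\chi_\ell=\Omega$, and $h=\Omega h+J(\Omega\,Jh)$ for every $h\in\C^N$. Hence
$$\|h\|_\sharp=\min\Big\{\sqrt{\frac Nd}\sum_{\ell=0}^L2^{-\ell/2}\big(\|x_\ell\|_1+\|x_\ell'\|_1\big):\ h=\sum_\ell\chi_\ell Dx_\ell+J\sum_\ell\chi_\ell Dx'_\ell\Big\}$$
defines a $J$-invariant norm on $\C^N$.

\begin{lemma}\label{maurey}
For every $\Phi$ and every $h\in\C^N$,
$$\big|\|\Phi h\|_2^2-\|h\|_2^2\big|\le\delta_k\Big(\|h\|_2^2+\frac Ck\|h\|_\sharp^2\Big).$$
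\end{lemma}

\noindent\textbf{Proof.}
Let $p_\ell=F_q$ with $q=\lceil2^{\ell-1}\rceil$, and put $w=4^{-\ell}N\ge1$. By (\ref{fejer}), $p_\ell\in\Sigma_{2^\ell}$, $\|p_\ell\|_2^2\le Cw$, and $p_\ell\ge7/9$ on the support of $\chi_\ell$.

The sequence $g=\chi_\ell/p_\ell$, taken to be zero off that support, is bounded by $C$, is supported in $0\le j\le w$, and has differences at most $C/w$. Extend it evenly to $\mathbb Z/d\mathbb Z$, with zeros elsewhere; this is possible since $d\ge2N$. Write $g(j)=\sum_\nu\gamma_\nu\zeta_\nu^j$. By Cauchy--Schwarz and Parseval,
$$\|\gamma\|_1^2\le\sum_\nu\frac1{1+w^2|\zeta_\nu-1|^2}\cdot\frac1d\sum_j\big(|g(j)|^2+w^2|g(j+1)-g(j)|^2\big)\le C\,\frac dw\cdot\frac wd=C.$$
Moreover, $\chi_\ell D_\nu=\sum_{\nu'}\gamma_{\nu'}\,p_\ell D_{\nu+\nu'}$, with indices modulo $d$. Each $p_\ell D_\nu$ lies in $\Sigma_{2^\ell}$ and has norm at most $C2^{-\ell}\sqrt{N/d}$.

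Assume $\|h\|_\sharp=1$. By the above, we can write
$$h=\sum_\ell\omega_\ell\,\mathbb EY_\ell,\qquad\omega_\ell\ge0,\quad\sum_\ell\omega_\ell=1,$$
where $Y_\ell$ is a random element of $\Sigma_{2^\ell}$ with $\|Y_\ell\|_2^2\le C2^{-\ell}$. For each $\omega_\ell>0$, replace $\mathbb EY_\ell$ by the average of $\lceil\omega_\ell K2^{-\ell}\rceil$ independent samples. Call the result $X$. Then
$$\mathbb EX=h,\qquad\mathbb E\|X-h\|_2^2\le\sum_{\omega_\ell>0}\frac{C\omega_\ell^22^{-\ell}}{\omega_\ell K2^{-\ell}}\le\frac Ck.$$
If $k\ge6$, then $X$ uses at most $K+2^{L+1}\le k/2$ atoms. If $k<6$, it uses one. Thus $X\pm X'\in\Sigma_k$ for an independent copy $X'$.

The form $Q(f)=\|\Phi f\|_2^2-\|f\|_2^2$ satisfies $4Q(h)=\mathbb E[Q(X+X')-Q(X-X')]$. Hence $|Q(h)|\le\delta_k\mathbb E\|X\|_2^2$, as required.\qed

\medskip\noindent C. Admissible filters\medskip

Fix $s\ge1$ as well, and set
$$R^2=C_0\Big(s\log k+\frac{s^2}k\Big),\qquad H=\frac{N-1}{24},\qquad H_\ell=4^{-\ell}H\ \ (\ell<L),\qquad H_L=0.$$
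Here $C_0$ is the absolute constant of the next lemma. Let $\varphi=(\varphi_0,\dots,\varphi_L)$ be a family of Laurent polynomials, and identify $\varphi_\ell$ with the vector $(\varphi_\ell(\zeta_\nu))_\nu\in\C^d$. We call $\varphi$ \emph{admissible} if $\varphi_\ell$ contains only powers $z^r$ with $-H_\ell\le r\le H$, and
$$\max_\ell\|\varphi_\ell\|_\infty\le4,\qquad\frac Nd\sum_\ell2^{-\ell}\|\varphi_\ell\|_1\le R^2.$$
The admissible families form a compact convex set. For $y=(y_0,\dots,y_L)$ with $y_\ell\in\C^d$, put
$$\|y\|_{2,\infty}=\Big(\sum_\nu\max_\ell|y_\ell(\nu)|^2\Big)^{1/2}.$$

\begin{lemma}\label{adm}
{\rm(i)} If $C_0$ is large enough, then for every $Z\subset\T$ with $|Z|\le2s$ there is an admissible family $\psi$ with $\psi_\ell=1$ on $Z$ for all $\ell$.

{\rm(ii)} For every admissible $\varphi$ and every $y$,
$$\Big\|\sum_\ell\chi_\ell D(\varphi_\ell y_\ell)\Big\|_\sharp\le6R\|y\|_{2,\infty}.$$
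\end{lemma}

\noindent\textbf{Proof.}
(i) Take $\psi_\ell=\phi^2$, where $\phi$ comes from Lemma \ref{filter} with $n=\lfloor H/2\rfloor+1$ and $m=\lfloor H_\ell/2\rfloor$. The discrete Parseval identity gives $(N/d)\|\psi_\ell\|_1=N\|\phi\|_2^2$. This is at most $C2^\ell s$ for $\ell<L$, and at most $C\min\{s\sqrt N,s^2\}$ for $\ell=L$. It remains to note that $L\le\log_2k$ and $2^{-L}\le12/k+2/\sqrt N$.

(ii) Entrywise,
$$\Big(\sum_\ell2^{-\ell/2}|\varphi_\ell|\Big)^2\le2\sum_\ell2^{-\ell/2}|\varphi_\ell|\sum_{\ell'\ge\ell}4\cdot2^{-\ell'/2}\le36\sum_\ell2^{-\ell}|\varphi_\ell|.$$
Now use the definition of $\|\cdot\|_\sharp$ and Cauchy--Schwarz in $\nu$.\qed

\medskip
Let $I_\ell=\{j\in\mathbb Z:H_\ell\le j\le N-1-H\}$. If $\varphi$ is admissible and $\varphi_\ell=\sum_r\varphi_{\ell,r}z^r$, then
\begin{equation}\label{conv}
D(\varphi_\ell x)(j)=\sum_r\varphi_{\ell,r}\,(Dx)(j+r)\qquad(x\in\C^d,\ j\in I_\ell).
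\end{equation}
If $\chi_\ell(\tau_j)\ne0$, then $2H_\ell\le j\le N-1-2H$. In that case $j$ and all the indices $j+r$ in (\ref{conv}) lie in $I_\ell$.

\section{Main results}

Throughout, $k=ts$ is an integer. No constant depends on $N$ or $d$.

\medskip\noindent A. Comparison of orders

\begin{theorem}\label{compare}
Let $2\le k\le2s$. For every matrix $\Phi$ and every $f\in\E_s$,
$$\big|\|\Phi f\|_2^2-\|f\|_2^2\big|\le C\,\frac sk\Big(\frac sk+\log k\Big)\delta_k\|f\|_2^2.$$
In particular, $\delta_s\le C(s/k)(s/k+\log k)\delta_k$.
\end{theorem}

\begin{remark}
The constant $\delta_k$ involves only the frequencies of $D$, for instance a grid of $2N$ points. The conclusion covers arbitrary frequencies, however close together.
\end{remark}

\medskip\noindent B. Recovery\medskip

Given $v\in\C^N$, choose a solution $(\varphi,y)$ of
\begin{equation}\label{fit}
\begin{gathered}
\min\|y\|_{2,\infty}\quad\text{subject to $\varphi$ admissible and}\\
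Dy_\ell=v-D(\varphi_\ell D^*v)\ \text{ on }I_\ell,\quad0\le\ell\le L.
\end{gathered}
\end{equation}
Put $S_+(v)=\sum_\ell\chi_\ell D(\varphi_\ell D^*v)$ and $S(v)=S_+(v)+JS_+(Jv)$. Starting from $f^{(0)}=0$, define
\begin{equation}\label{iterate}
f^{(r+1)}\in\arg\min_{g\in\C^N}\Big\{\|\Phi g-b\|_2+\frac1{800R}\|g-S(f^{(r)})\|_\sharp\Big\}.
\end{equation}
Each round consists of three second-order cone programs with $O(d\log k)$ variables. The noise level is not an input.

\begin{theorem}\label{recover}
There is an absolute constant $c_0>0$ with the following property. Let $0<t\le2$ and $ts\ge2$, and suppose that
\begin{equation}\label{new}
\delta_{ts}\le\frac{c_0t^2}{1+t\log s}.
\end{equation}
Then for every $f\in\C^N$ with $\|b-\Phi f\|_2\le\varepsilon$ and every $r\ge0$,
\begin{equation}\label{error}
\|f^{(r)}-f\|_2\le2^{-r}\|f\|_2+6\varepsilon+11\inf_{x:\,Dx=f}\frac{\|x-x_{[s]}\|_1}{\sqrt s}.
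\end{equation}
If $f\in\E_{2s}$, the last term can be omitted.
\end{theorem}

\begin{corollary}\label{exact}
Under {\rm(\ref{new})}, if $f\in\Sigma_s$ and $b=\Phi f$, then $f^{(r)}\to f$ geometrically. In particular, $\Phi$ is injective on $\Sigma_s$.
\end{corollary}

\begin{remark}
The choice $x=D^*f$ in (\ref{error}) gives the error term of (\ref{analysis}). The theorem allows the best representation of $f$ instead.
\end{remark}

\begin{remark}
The $l_1$-analysis method cannot replace (\ref{iterate}). Let $s$ be large, $N\ge s^2$ and $f=F_{\lceil s/2\rceil}\in\Sigma_s$. Let $g$ be the triangular bump of height $1/2$ and half-width $w=\lceil Ns^{-3/2}\rceil$ centred at $\lfloor N/2\rfloor$. Let $\Phi$ be the orthogonal projection with kernel spanned by $h=f-g$.

We have $\|f\|_2^2\le CN/s^2$ and $\|h\|_2^2\ge cw$. By (\ref{sup}),
$$\delta_{2s}\le C\Big(\frac N{s^2w}+\frac{sw}N\Big)\le Cs^{-1/2}.$$
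With exact data, an $l_1$-analysis solution has the form $\tilde f=f-\alpha h$. Since $g$ is feasible,
$$\sqrt d\,|1-\alpha|=\sqrt d\,|\tilde f(0)|\le\|D^*\tilde f\|_1\le\|D^*g\|_1=\sqrt d/2.$$
Hence $\|\tilde f-f\|_2\ge\|h\|_2/2\ge\|f\|_2$.
\end{remark}

\medskip\noindent C. Sharpness\medskip

With $\beta$ as in (\ref{angle}), put $t_*=2\sqrt{\beta\cot\beta}$. Then $\sqrt\pi\le t_*<2$, and $t_*\to2$ as $d/N\to\infty$.

\begin{theorem}\label{converse}
Let $0<\eta\le1/50$, $N\ge s^2$ and $0<t\le(1-10\eta)t_*$. There are a matrix $\Phi$ and distinct $f_1,f_2\in\Sigma_s$ such that
$$\Phi f_1=\Phi f_2\qquad\text{and}\qquad\delta_{ts}\le\frac{C_\eta t^2}{1+t\log s},$$
where $C_\eta$ depends only on $\eta$. The choice $\eta=1/50$ covers all $t\le4/3$.
\end{theorem}

Combining this with Corollary \ref{exact} and Theorem \ref{compare} gives the following.

\begin{corollary}
Let $N\ge s^2$, $t\le4/3$ and $ts\ge2$. Then
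$$\frac{ct^2}{1+t\log s}\le\inf\{\delta_{ts}(\Phi):\Phi\text{ is not injective on }\Sigma_s\}\le\frac{Ct^2}{1+t\log s}.$$
For $k\ge2$ and $N\ge k^2$, the best constant $A$ such that $\delta_{2k}\le A\delta_k$ for all $\Phi$ lies between $c\log k$ and $C\log k$.
\end{corollary}

\begin{remark}
At $t=2$, the condition $\delta_{2s}<1$ gives injectivity on $\Sigma_s$. For any $t<2$ and sufficiently large redundancy, Theorem \ref{converse} rules out every positive bound on $\delta_{ts}$ that is independent of $s$. So $2$ is the least value of $t$ for which such a bound works for all Fourier frames. For an orthonormal basis, every $t>0$ works.
\end{remark}

\begin{remark}
The linear comparison of orders used in \cite[(4.9)]{HWZW} is thus false for frames. It also fails for the real tight frame $[\operatorname{Re}D,\operatorname{Im}D]$, by the real example in Case 1 of the proof of Theorem \ref{converse}. That step of \cite{HWZW} is easily repaired: for $ts\ge2$, apply the comparison to the ordinary RIP constants of $x\mapsto(\Phi Dx,(I-D^*D)x)$.
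\end{remark}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{compare}.}
Take $\psi$ from Lemma \ref{adm}(i) for the nodes of $f$. By (\ref{conv}), $f=D(\psi_\ell D^*f)$ on $I_\ell$. Hence $\Omega f=\sum_\ell\chi_\ell D(\psi_\ell D^*f)$, and Lemma \ref{adm}(ii) gives $\|\Omega f\|_\sharp\le6R\|f\|_2$. The same holds for $Jf$, so $\|f\|_\sharp\le12R\|f\|_2$. Now apply Lemma \ref{maurey}.\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{recover}.}
We first show that
\begin{equation}\label{centre}
\|f-S(v)\|_\sharp\le132R\|f-v\|_2\qquad(f\in\E_{2s},\ v\in\C^N).
\end{equation}
Write $f(j)=\sum_{z\in Z}c_zz^j$ and take $\psi$ from Lemma \ref{adm}(i). Put $w=D^*(v-f)$, so that $\|w\|_2=\|v-f\|_2$. Since $f=D(\psi_\ell D^*f)$ on $I_\ell$, the pair $\big(\psi,((1-\psi_\ell)w)_\ell\big)$ is feasible for (\ref{fit}). The chosen solution $(\varphi,y)$ therefore has $\|y\|_{2,\infty}\le5\|w\|_2$.

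Set $y'_\ell=y_\ell-(1-\varphi_\ell)w$. Then $\|y'\|_{2,\infty}\le10\|w\|_2$, and for $j\in I_\ell$,
$$(Dy'_\ell)(j)=f(j)-D(\varphi_\ell D^*f)(j)=\sum_{z\in Z}c_z(1-\varphi_\ell(z))z^j.$$
This is again an exponential sum with nodes $Z$, so it is reproduced by $\psi_\ell$. By (\ref{conv}) and the observation following it, $Dy'_\ell=D(\psi_\ell y'_\ell)$ wherever $\chi_\ell\ne0$. Hence
$$\Omega f-S_+(v)=\sum_\ell\chi_\ell D(\psi_\ell y'_\ell)-\sum_\ell\chi_\ell D(\varphi_\ell w).$$
Lemma \ref{adm}(ii) bounds the $\sharp$-norm of the right side by $66R\|w\|_2$. Adding the same estimate for $Jf$ and $Jv$ proves (\ref{centre}).

Let $\lambda=1/(800R)$. Since $t\le2$, we have $R^2/k\le C(1+t\log s)/t^2$. If $c_0$ is small enough, (\ref{new}) and Lemma \ref{maurey} give
$$\tfrac12\|h\|_2^2\le\|\Phi h\|_2^2+\lambda^2\|h\|_\sharp^2\qquad(h\in\C^N).$$
Suppose $f\in\E_{2s}$, and take $h=f^{(r+1)}-f$. By the triangle inequality, the optimality in (\ref{iterate}), and (\ref{centre}),
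\begin{align*}
\|h\|_2&\le\sqrt2\big(\|\Phi h\|_2+\lambda\|h\|_\sharp\big)\le2\sqrt2\big(\varepsilon+\lambda\|f-S(f^{(r)})\|_\sharp\big)\\
&\le3\varepsilon+\tfrac12\|f^{(r)}-f\|_2.
\end{align*}
Induction gives $\|f^{(r)}-f\|_2\le2^{-r}\|f\|_2+6\varepsilon$.

Finally, let $f=Dx$ be arbitrary. Put $g=Dx_{[2s]}$ and $\sigma=\|x-x_{[s]}\|_1/\sqrt s$. Split $x$ into blocks of $s$ entries in decreasing order of modulus. The $l_2$ norms of the blocks after the first two sum to at most $\sigma$. By Theorem \ref{compare}, $\delta_s\le1$ if $c_0$ is small. Hence $\|f-g\|_2\le\sigma$ and $\|b-\Phi g\|_2\le\varepsilon+\sqrt2\,\sigma$. Applying the previous case to $g$ gives
$$\|f^{(r)}-f\|_2\le\sigma+2^{-r}(\|f\|_2+\sigma)+6(\varepsilon+\sqrt2\,\sigma),$$
which implies (\ref{error}).\qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{converse}.}
In this proof constants may depend on $\eta$. It suffices to find a nonzero $h\in\Sigma_{2s-1}$ such that
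\begin{equation}\label{goal}
\Big|\sum_jf(j)h(j)\Big|^2\le\frac{Ct^2}{1+t\log s}\|f\|_2^2\|h\|_2^2\qquad(f\in\E_k).
\end{equation}
Indeed, $\E_k$ is closed under conjugation, so $\Phi=I-hh^*/\|h\|_2^2$ then has the required $D$-RIP constant. Moreover, $\Phi h=0$ and $h$ is a difference of two elements of $\Sigma_s$.

\medskip\noindent\emph{Case 1: $t\log s\le1$, or $s$ is bounded in terms of $\eta$.}
Take $h=F_q^2$ with $q=\lceil s/2\rceil$. Then $h\in\Sigma_{2s-1}$. By (\ref{fejer}) and $N\ge s^2$, we have $\|h\|_1\le CN/s^2$ and $\|h\|_2^2\ge cN/s^2$. Now (\ref{sup}) gives
$$\Big|\sum_jf(j)h(j)\Big|\le\|f\|_\infty\|h\|_1\le Ct\|f\|_2\|h\|_2,$$
which proves (\ref{goal}) in this case.

\medskip\noindent\emph{Case 2: $t\log s>1$ and $s$ is large.}
All terms $o(1)$ below refer to $s\to\infty$ and are uniform in the other parameters, for fixed $\eta$.

We use the following estimate three times. Let $A$ be a smooth function supported in an interval of length at most $C\varrho$, with $|A^{(r)}|\le C\varrho^{-r}$ for $r\le2$. On that interval, let $\Psi$ be real, with $|\Psi'|\ge c\omega$ and $|\Psi^{(r)}|\le C\omega\varrho^{1-r}$ for $r=2,3$. Two integrations by parts give
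\begin{equation}\label{ibp}
\Big|\int Ae^{i\Psi}\Big|\le C\varrho\,(\omega\varrho)^{-2}.
\end{equation}

\emph{Step 1: the chirp.}
Fix a nonzero smooth function $w$ supported in $[1,1+\eta]$. Let $\ell$ run over the integers for which $\alpha_\ell=(\eta/4)^{2\ell}$ lies in $[s^{-1/4},s^{-1/8}]$. Their number is of order $\log s$. Put
$$\Lambda=2(1-\eta)t_*s,\qquad W_\ell(\tau)=\alpha_\ell^{-1/2}w(\tau/\alpha_\ell)e^{-i\Lambda\sqrt\tau},\qquad W=\sum_\ell W_\ell.$$
The $W_\ell$ have disjoint supports near $0$, and $N\alpha_\ell\to\infty$. Hence $h_0=W+JW$ satisfies $\|h_0\|_2^2\ge cN\log s$.

The inverse of (\ref{angle}) is
$$\tau(\vartheta)=\frac12-\frac{\arcsin(\sin\beta\cos\vartheta)}{2\beta}.$$
It is even in $\vartheta$, satisfies $\tau(\pi-\vartheta)=1-\tau(\vartheta)$, and extends to a function that is jointly analytic in $\vartheta\in\mathbb R$ and $\beta\in[0,\pi/4]$. Also $\tau(\vartheta)=\vartheta^2/t_*^2+O(\vartheta^4)$. So for small $\vartheta>0$ the function $\sqrt{\tau(\vartheta)}$ has uniformly bounded derivatives, and its first derivative is $1/t_*+O(\vartheta^2)$.

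As a function of $\vartheta$, $h_0$ is smooth, even and $\pi$-periodic. Expand it in the functions $\cos2r\vartheta$. For $r\ge s$, the phases $\pm2r\vartheta-\Lambda\sqrt{\tau(\vartheta)}$ have derivative of modulus at least $\eta r$ on the support of $W_\ell$. By (\ref{ibp}) with $\varrho=\sqrt{\alpha_\ell}$ and $\omega=r$, the $r$th coefficient is at most
$$Cr^{-2}\sum_\ell\alpha_\ell^{-1}\le Cs^{1/4}r^{-2}.$$
Let $h$ be the sum of the terms with $r<s$. By (\ref{span}),
\begin{equation}\label{approx}
h\in\Sigma_{2s-1},\qquad\|h-h_0\|_\infty\le Cs^{-3/4},\qquad\|h\|_2^2\ge cN\log s.
\end{equation}

\emph{Step 2: subsampling.}
Lemma \ref{mass} is precise only when $n$ is not too large, so we split the samples into residue classes. Put
$$q=\lfloor(N-1)s^{-5/4}\rfloor,\qquad\Delta=\frac q{N-1}=(1-o(1))s^{-5/4}.$$
For a residue $0\le j_0<q$, define the polynomials
$$g_\ell(z)=\sqrt\Delta\sum_{j\ge0}W_\ell(\tau_{j_0}+j\Delta)z^j,\qquad g=\sum_\ell g_\ell.$$
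We claim that for every $Z\subset\T$ with $1\le|Z|\le k$ there is a polynomial $G$ with
\begin{equation}\label{claim}
\deg G\le1/\Delta-1,\qquad G=0\text{ on }Z,\qquad\|g-G\|_2^2\le Ct.
\end{equation}

Assume this for the moment. For $f\in\E_k$, the sequence $j\mapsto f(j_0+jq)$ has at most $k$ nodes. The corresponding $G=\sum_jG_jz^j$ satisfies $\sum_jf(j_0+jq)G_j=0$, and all indices in this sum are less than $N$. Therefore
$$\Big|\sum_{j\equiv j_0\ (\mathrm{mod}\ q)}f(j)W(\tau_j)\Big|^2\le\frac{Ct}\Delta\sum_{j\equiv j_0\ (\mathrm{mod}\ q)}|f(j)|^2.$$
Cauchy--Schwarz over the $q$ residues gives $|\sum_jf(j)W(\tau_j)|^2\le CtN\|f\|_2^2$. The same holds for $JW$. By (\ref{approx}), the left side of (\ref{goal}) is at most $C(t/\log s)\|f\|_2^2\|h\|_2^2$, as required. It remains to prove (\ref{claim}).

\emph{Step 3: the size of $g_\ell$ on the circle.}
Put $T_\ell=\alpha_\ell/\Delta$ and $\xi_\ell=\Lambda\Delta/(2\sqrt{\alpha_\ell})$. Then $g_\ell$ contains only powers between $T_\ell-1$ and $(1+\eta)T_\ell$. Moreover,
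\begin{equation}\label{scales}
\begin{gathered}
T_\ell\xi_\ell^2=(1-\eta)^2t_*^2s^2\Delta,\qquad\xi_{\ell+1}=4\xi_\ell/\eta,\\
s\le T_\ell=o(1/\Delta),\qquad cs^{-3/16}\le\xi_\ell\le Cs^{-1/8}.
\end{gathered}
\end{equation}
By Poisson summation,
$$|g_\ell(e^{i\xi})|\le\sum_{r\in\mathbb Z}|V(\xi+2\pi r)|,\qquad V(\xi)=\sqrt{T_\ell}\int w(v)\,e^{iT_\ell(\xi v-2\xi_\ell\sqrt v)}\,dv.$$
The second derivative of the phase is at least $cT_\ell\xi_\ell$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{St} therefore bounds the integral by $C(T_\ell\xi_\ell)^{-1/2}$. If $|\xi-\xi_\ell|\ge\eta\xi_\ell$, then (\ref{ibp}) bounds it by $C(T_\ell|\xi-\xi_\ell|)^{-2}$.

Let $0\le\rho_\ell\le1$ be a rescaling of a fixed smooth cutoff on the circle. We take it equal to one for $|\xi-\xi_\ell|\le\eta\xi_\ell$ and supported in $|\xi-\xi_\ell|\le2\eta\xi_\ell$. Then on $\T$,
\begin{equation}\label{spectrum}
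\|g_\ell\|_2\le C,\qquad|g_\ell|^2\le C/\xi_\ell,\qquad|(1-\rho_\ell)g_\ell|\le C/s.
\end{equation}

\emph{Step 4: the polynomial $G$.}
Apply the construction of Section 2.A to $Z$ with $n=\lfloor(1-\eta)/\Delta\rfloor$. Let $P_+$ be the orthogonal projection of $L^2(\T)$ onto the Hardy space $\mathcal H^2$, the closed span of the nonnegative powers of $z$. Put
$$G=a\,P_+(\bar ag).$$
This polynomial vanishes on $Z$, and its degree is at most $n+\deg g\le1/\Delta-1$. Since $g-G=\kappa g+a(I-P_+)(\bar ag)$,
\begin{equation}\label{dist}
\|g-G\|_2\le\|\kappa g\|_2+\operatorname{dist}(\bar ag,\mathcal H^2).
\end{equation}
By (\ref{scales}) and (\ref{spectrum}),
$$\|\kappa g\|_2^2\le Cs^{3/16}\,\frac kn\le Cs^{-1/16}\le Ct.$$

\emph{Step 5: the contribution of distant frequencies.}
Let $B_\ell$ be the arc $\eta\xi_\ell\le\xi\le2\xi_\ell$, together with all components of $E$ that meet it. These sets are saturated. They are pairwise disjoint by (\ref{scales}), because $|E|\le Cs^{-1/4}=o(\min_\ell\xi_\ell)$.

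On the support of $\rho_\ell$ we have $a_{\T\setminus B_\ell}(e^{i\xi})=e^{i\Theta_\ell(\xi)}$, where
$$\Theta_\ell(\xi)=-\int_{\T\setminus B_\ell}\cot\Big(\frac{\xi-\xi'}2\Big)u(e^{i\xi'})\,\frac{d\xi'}{2\pi}.$$
In this integral the angular distance between $\xi$ and $\xi'$ is at least $(1-3\eta)\xi_\ell$.

The error term in Lemma \ref{mass} is $O(s^{5/8}(\log s)^{3/2})$, which is $o(s^2\Delta)$. Since $|Z|\le(1-10\eta)t_*s$, that lemma and (\ref{scales}) give
$$2\mu\le(1+o(1))\frac{(1-10\eta)^2}{(1-\eta)^3}\,T_\ell\xi_\ell^2.$$
Using $(1-\eta)^3(1-3\eta)^2\ge1-9\eta$, we obtain
$$0\le\Theta_\ell'\le\frac\mu{2\sin^2((1-3\eta)\xi_\ell/2)}\le(1-10\eta)T_\ell.$$
Likewise, $|\Theta_\ell^{(r)}|\le C\mu\xi_\ell^{-r-1}\le CT_\ell\xi_\ell^{1-r}$ for $r=2,3$.

Put $U_\ell=\rho_\ell e^{-i\Theta_\ell}$. For $j\ge(1-2\eta)T_\ell$, apply (\ref{ibp}) to the phase $j\xi-\Theta_\ell(\xi)$, with $\varrho=\xi_\ell$ and $\omega=j$. It bounds the coefficient of $z^{-j}$ in $U_\ell$ by $C/(\xi_\ell j^2)$. Thus, up to a uniform error $C/(T_\ell\xi_\ell)\le Cs^{-3/4}$, the function $U_\ell$ contains only powers greater than $-(1-2\eta)T_\ell$.

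\emph{Step 6: the contribution of nearby frequencies.}
Let $m_\ell=\lfloor\eta T_\ell\rfloor<n$, and write
$$\bar ag_\ell=\bar a(1-\rho_\ell)g_\ell+\overline{a_{B_\ell,m_\ell}}\,U_\ell g_\ell+\overline{(a_{B_\ell}-a_{B_\ell,m_\ell})}\,U_\ell g_\ell.$$
The first term has norm at most $C/s$. By Step 5, the second is within $Cs^{-3/4}$ of $\mathcal H^2$, because
$$-m_\ell-(1-2\eta)T_\ell+(T_\ell-1)\ge0.$$
The third terms have disjoint supports for different $\ell$. By Lemma \ref{outer}, (\ref{spectrum}) and (\ref{scales}), the squared norm of their sum is at most
$$C\sum_\ell\frac1{\xi_\ell}\sqrt{\frac n{T_\ell}}\int_{B_\ell}\kappa\le\frac{Cn}s\sum_\ell\int_{B_\ell}\kappa\le\frac{Cn}s\cdot\frac kn=Ct.$$
Hence $\operatorname{dist}(\bar ag,\mathcal H^2)\le C\sqrt t+Cs^{-3/4}\log s\le C\sqrt t$. Together with (\ref{dist}), this proves (\ref{claim}) and the theorem.\qed

\section{Conclusions}

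For Fourier frames of redundancy at least two, we have found the $D$-RIP threshold for recovering $s$-sparse signals $f=Dx$ throughout the range $0<t\le4/3$. It is of order $t^2/(1+t\log s)$, in contrast with the bound $t/(4-t)$ that suffices when $D^*f$ is sparse. Convex programming reaches this threshold, and for $N\ge s^2$ no method improves on it by more than a constant factor. The same analysis gives the sharp growth of the $D$-RIP constants with the order. We have not determined the best absolute constants, the threshold for $N<s^2$, or the behaviour for $t_*\le t<2$ at a fixed redundancy.

\end{document}
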